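\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short uniqueness proof for an analytic state-independent cost function in a mean-field game model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns a mean-field game with quadratic Hamiltonian, reflecting boundary and zero terminal cost. Ren, Soedjak, Wang and Zhai proved that an entire running cost $F(m)$ with $F'(1)>0$ is determined by two averages of the initial value function, observed for all initial probability densities near the uniform density $1$. We give a short proof that compares two nonlinear solutions through one integration-by-parts formula, without multilinearization, eigenfunctions or induction. The proof also shows that one sequence of initial densities $1+\eps g$, $\eps\to0^+$, is enough, where $g$ is any fixed nonzero smooth real function with zero mean and zero normal derivative.
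\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We revisit an inverse problem for a mean-field game (MFG) that was posed and solved by Ren, Soedjak, Wang and Zhai~\cite{ReSoWaZh}. Fix $T>0$, $\alpha\in(0,1)$ and a smooth bounded domain $\Omega\subset\bbR^d$, $d\ge1$, normalized as in~\cite{ReSoWaZh} to have measure $1$. Write $Q:=\Omega\times(0,T)$. Given a running cost $F$ that depends on the density alone, the value function $u$ and the density $m$ of the players solve
\begin{equation}\label{EQ:MFG}
\left\{\begin{array}{ll}
-\partial_t u-\Delta u+\frac12|\nabla u|^2=F(m) & \text{in } Q,\\
\partial_t m-\Delta m-\nabla\cdot(m\nabla u)=0 & \text{in } Q,\\
\partial_\nu u=\partial_\nu m=0 & \text{on } \partial\Omega\times(0,T),\\
u(\cdot,T)=0,\quad m(\cdot,0)=m_0 & \text{in } \Omega.
\end{array}\right.
\end{equation}
The problem is to determine $F$ from the measurement map
\begin{equation}\label{EQ:Data}
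\cM_F:m_0\mapsto(V,W),\qquad V:=\int_\Omega u(\bx,0)\,d\bx,\quad W:=\int_\Omega u(\bx,0)m_0(\bx)\,d\bx,
\end{equation}
when only probability densities $m_0$ may be used as inputs.

Many uniqueness results for running costs rest on multilinearization, that is, on repeated differentiation of the system with respect to the input. This is done at the zero density by Liu, Mou and Zhang~\cite{LiMoZh} and, for several populations, by Ren, Soedjak and Wang~\cite{ReSoWa}. Liu and Zhang~\cite{LiZh22,LiZh24} differentiate at the uniform density, which respects the probability constraint. These works allow the cost to depend on $\bx$ and use function-valued measurements; see~\cite{LiLoZh} for a broad account. The theorem of~\cite{ReSoWaZh} needs just two numbers per input. Its proof, the only earlier one that we know, is also by multilinearization. Our aim is to replace that proof with a short direct argument.

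We work with the same class of costs as~\cite{ReSoWaZh}.

\begin{definition}\label{DEF:Admissible}
The admissible class $\cA$ consists of the holomorphic functions $F:\bbC\to\bbC$ with $F'(1)>0$.
\end{definition}

For $m_0=1$, system~\eqref{EQ:MFG} has the solution $(u_b,m_b):=((T-t)F(1),1)$. The map $\cM_F$ is defined through the solutions close to this one. Set
\[
B_{1,\delta}:=\{m_0\in C^{2+\alpha}(\overline\Omega):\ \|m_0-1\|_{C^{2+\alpha}(\overline\Omega)}\le\delta,\ \ \partial_\nu m_0=0\text{ on }\partial\Omega\}.
\]
The compatibility condition $\partial_\nu m_0=0$ is implicit in~\cite{ReSoWaZh}, since no solution with the regularity below exists without it.

\begin{theorem}\label{THM:Forward}
For each $F\in\cA$ there are $\delta_0,C>0$ with the following property. For $m_0\in B_{1,\delta_0}$, system~\eqref{EQ:MFG} has exactly one solution within distance $C\delta_0$ of $(u_b,m_b)$ in $C^{2+\alpha,1+\alpha/2}(\overline Q)$, and this solution satisfies
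\[
\|(u,m)-(u_b,m_b)\|_{C^{2+\alpha,1+\alpha/2}(\overline Q)}\le C\|m_0-1\|_{C^{2+\alpha}(\overline\Omega)}.
\]
\end{theorem}

This known fact about the forward problem (see~\cite[Theorem 3.1]{LiZh22} and~\cite[Section 1]{ReSoWaZh}) is what gives~\eqref{EQ:Data} its meaning. To keep the note self-contained, we recall its standard proof in Appendix~\ref{SEC:Forward}. The holomorphic dependence of $(u,m)$ on $m_0$, which is used in~\cite{ReSoWaZh}, plays no role here.

Section~\ref{SEC:Uniqueness} contains the uniqueness theorem and compares our argument with earlier ones. We prove the theorem in Section~\ref{SEC:Proof} and comment on its scope in Section~\ref{SEC:Conclusion}.

\section{Uniqueness of reconstruction}
\label{SEC:Uniqueness}

Let $\cP$ be the set of probability densities on $\Omega$. Part (b) below is the main theorem of~\cite{ReSoWaZh}, and part (a) is the stronger statement that our proof yields.

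\begin{theorem}\label{THM:Uniqueness}
Let $F_1,F_2\in\cA$. Each of the following conditions implies $F_1=F_2$.
\begin{itemize}
\item[(a)] For some real function $g\in C^{2+\alpha}(\overline\Omega)$ with
\[
g\not\equiv0,\qquad \int_\Omega g\,d\bx=0,\qquad \partial_\nu g=0\ \text{ on }\partial\Omega,
\]
the equality $\cM_{F_1}(1+\eps g)=\cM_{F_2}(1+\eps g)$ holds along a sequence of positive numbers $\eps$ tending to $0$.
\item[(b)] For some $\delta>0$, the maps $\cM_{F_1}$ and $\cM_{F_2}$ agree on $\cP\cap B_{1,\delta}$.
\end{itemize}
\end{theorem}

Condition (b) implies (a): for any nonzero real $g\in C_c^\infty(\Omega)$ with mean zero, $1+\eps g$ lies in $\cP\cap B_{1,\delta}$ when $\eps$ is small.

The proof in~\cite{ReSoWaZh} identifies the Taylor coefficients of $F$ one after another. For $F'(1)$, it solves the linearized system in the Neumann eigenbasis and shows that an explicit quotient of exponentials is monotone. For the later coefficients, it runs an induction over the higher linearizations and uses a lemma on products of eigenfunctions to make certain integrals nonzero.

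We replace these steps with a parity observation. Suppose that $F_1-F_2$ vanishes at $1$ to order exactly $n\ge0$. Then $V$ detects the $n$-th space-time moment of $m-1$, while $W-V$ detects the $(n+1)$-th. One of the two moments is even, so it has no cancellation. Thus all orders, including $n=0$ and $n=1$, are treated together, and $g$ needs no special form.

Several ingredients come from earlier work. The energy estimate in Section~\ref{SEC:Energy} is a version of the monotonicity argument of Lasry and Lions~\cite{LaLi}. Duality identities for the difference of two linearized MFG systems appear in~\cite[Lemma 5.1]{LiZh24}. The use of $V$ through the spatial mean of the first equation is taken from~\cite{ReSoWaZh}. So is the combination $W-V$, which serves there only to find $F'(1)$. Finally, for a semilinear elliptic equation, Kian, Liu, Wang and Zheng~\cite[Corollary 2.2]{KiLiWaZh} determine an analytic nonlinearity from a sequence of multiples of one input, treating the difference of the nonlinearities as a source. In their setting the maximum principle gives that source a sign. In ours, conservation of mass forces $m-1$ to change sign, and this is why parity matters.

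\section{Proof of \texorpdfstring{Theorem~\ref{THM:Uniqueness}}{the uniqueness theorem}}
\label{SEC:Proof}

We first take the costs to be real on $\bbR$, so that the solutions are real. Definition~\ref{DEF:Admissible} also permits complex values, and these are covered in Section~\ref{SEC:Complex}.

Our one tool is Green's formula. Let $v$ and $r$ be classical solutions on $\overline Q$ of
\[
-\partial_t v-\Delta v=f,\qquad \partial_t r-\Delta r=\nabla\cdot\bb,
\]
with $v(\cdot,T)=0$ and with $\partial_\nu v=\partial_\nu r=\bb\cdot\nu=0$ on $\partial\Omega$. Integration by parts gives $-\frac{d}{dt}\int_\Omega vr=\int_\Omega(fr+\nabla v\cdot\bb)$, and hence
\begin{equation}\label{EQ:Green}
\int_\Omega v(\bx,0)\,r(\bx,0)\,d\bx=\int_Q\big(fr+\nabla v\cdot\bb\big).
\end{equation}

Assume (a), and suppose that $F_1\ne F_2$. By analyticity, there are an integer $n\ge0$ and a constant $c\neq0$ such that
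\begin{equation}\label{EQ:Order}
F_1(z)-F_2(z)=c(z-1)^n+O(|z-1|^{n+1})\qquad\text{as } z\to1.
\end{equation}
Exchanging the two costs if necessary, we may take $c>0$.

Let $(u_j,m_j)$ be the solution with cost $F_j$ and initial density $1+\eps g$, let $(V_j,W_j)$ be its data, and put $\rho_j:=m_j-1$. From now on $\eps>0$ is small, and the constants in $O(\cdot)$ do not depend on $\eps$, $\bx$ or $t$. Theorem~\ref{THM:Forward} gives
\begin{equation}\label{EQ:Small}
|\rho_j|+|\partial_t\rho_j|+|\nabla u_j|=O(\eps).
\end{equation}
With $a:=F_2'(1)>0$, define
\[
w:=u_1-u_2,\qquad \mu:=m_1-m_2,\qquad e:=\big(a|\mu|^2+|\nabla w|^2\big)^{1/2},
\]
and
\[
h:=F_1(m_1)-F_2(m_1)=c\rho_1^n+O(\eps^{n+1}).
\]
Note that $F_1(m_1)-F_2(m_2)=h+(a+O(\eps))\mu$ and $m_1\nabla u_1-m_2\nabla u_2=\nabla w+\rho_1\nabla w+\mu\nabla u_2$. Therefore~\eqref{EQ:MFG} and~\eqref{EQ:Small} yield
\begin{equation}\label{EQ:System}
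\left\{\begin{aligned}
-\partial_t w-\Delta w&=h+a\mu+O(\eps e),\\
\partial_t\mu-\Delta\mu&=\nabla\cdot\big(\nabla w+O(\eps e)\big),\\
-\partial_t u_j-\Delta u_j&=F_j(1)+F_j'(1)\rho_j+O(\eps^2),\\
\partial_t\rho_j-\Delta\rho_j&=\nabla\cdot\big(\nabla u_j+O(\eps^2)\big).
\end{aligned}\right.
\end{equation}
The vector fields under the divergence are $m_1\nabla u_1-m_2\nabla u_2$ and $m_j\nabla u_j$. They have zero normal component on $\partial\Omega$, so~\eqref{EQ:Green} applies. For the same reason $\int_\Omega\mu$ and $\int_\Omega\rho_j$ are constant in time. Since $\mu(\cdot,0)=0$ and $\rho_j(\cdot,0)=\eps g$, we get
\begin{equation}\label{EQ:Mass}
\int_Q\mu=\int_Q\rho_j=0.
\end{equation}
Below, $\|\cdot\|$ is the norm of $L^2(Q)$.

\subsection{Energy estimate}
\label{SEC:Energy}

Formula~\eqref{EQ:Green} with $(v,r)=(w,\mu)$ reads
\[
0=\int_Q\big(h\mu+e^2+O(\eps e^2)\big).
\]
For small $\eps$ this gives $\|e\|^2\le2\|h\|\,\|\mu\|\le 2a^{-1/2}\|h\|\,\|e\|$. As $h=O(\eps^n)$, we obtain
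\begin{equation}\label{EQ:Energy}
\int_Q e\le\sqrt T\,\|e\|=O(\eps^n).
\end{equation}

\subsection{Two consecutive moments}
\label{SEC:Moments}

Take $(v,r)=(w,1)$ and $\bb=0$ in~\eqref{EQ:Green}. By~\eqref{EQ:Mass} and~\eqref{EQ:Energy},
\begin{equation}\label{EQ:Moment V}
V_1-V_2=\int_Q\big(h+a\mu+O(\eps e)\big)=c\int_Q\rho_1^n+O(\eps^{n+1}).
\end{equation}
Next take $(v,r)=(w,\rho_1)$ and $(v,r)=(u_2,\mu)$. Since $\rho_1(\cdot,0)=m_0-1$, and since $F_2(1)\mu$ integrates to zero by~\eqref{EQ:Mass}, these two choices give
\begin{align*}
(W_1-V_1)-(W_2-V_2)&=\int_Q\big(h\rho_1+a\mu\rho_1+\nabla w\cdot\nabla u_1+O(\eps^2e)\big),\\
0&=\int_Q\big(a\mu\rho_2+\nabla w\cdot\nabla u_2+O(\eps^2e)\big).
\end{align*}
Subtract the second line from the first. Using $\rho_1-\rho_2=\mu$, $u_1-u_2=w$ and~\eqref{EQ:Energy}, we find
\begin{equation}\label{EQ:Moment W}
(W_1-V_1)-(W_2-V_2)=c\int_Q\rho_1^{n+1}+\|e\|^2+O(\eps^{n+2}).
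\end{equation}

\subsection{The even moment}
\label{SEC:Even}

Let $k$ be the even one of the integers $n$ and $n+1$. Along the sequence in (a), the left sides of~\eqref{EQ:Moment V} and~\eqref{EQ:Moment W} vanish. Because $c>0$ and $\|e\|^2\ge0$, the identity that contains $\rho_1^k$ gives
\begin{equation}\label{EQ:Contradiction}
\int_Q|\rho_1/\eps|^k=O(\eps).
\end{equation}
On the other hand, $\rho_1(\bx,t)/\eps=g(\bx)+O(t)$ by~\eqref{EQ:Small}. Since $g\not\equiv0$, there are a ball $D\subset\Omega$ and numbers $\eta,\tau>0$, all independent of $\eps$, such that $|\rho_1/\eps|\ge\eta$ on $D\times(0,\tau)$. The integral in~\eqref{EQ:Contradiction} is thus at least $\eta^k\tau|D|$. Letting $\eps\to0$ gives a contradiction, which proves the theorem for real costs.

\subsection{Complex-valued costs}
\label{SEC:Complex}

For complex solutions, $|\nabla u|^2$ in~\eqref{EQ:MFG} may be read as $\nabla u\cdot\nabla u$ or as $\nabla u\cdot\nabla\overline u$. System~\eqref{EQ:System} holds with either reading. Order the costs so that $\Re c\ge0$. In Sections~\ref{SEC:Energy} and~\ref{SEC:Moments}, use the pairs $(w,\overline\mu)$, $(w,1)$, $(w,\overline{\rho_1})$ and $(\overline{u_2},\mu)$. As $a$ and $g$ are real, the same computations give~\eqref{EQ:Energy}, \eqref{EQ:Moment V} and~\eqref{EQ:Moment W}, the last with $\rho_1^n\overline{\rho_1}$ in place of $\rho_1^{n+1}$.

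Moreover, $\rho_1$ is almost real. Indeed, \eqref{EQ:Green} and~\eqref{EQ:Mass} with $(v,r)=(\Im u_1,\Im\rho_1)$ give
\[
F_1'(1)\|r\|^2+\|\nabla v\|^2=O(\eps^2)\big(\|r\|+\|\nabla v\|\big),
\]
so $\|\Im\rho_1\|=O(\eps^2)$. In a product of $k$ factors, each equal to $\rho_1$ or $\overline{\rho_1}$, conjugating one factor therefore changes the integral over $Q$ by $O(\eps^{k+1})$. Since $k$ is even, the moment of order $k$ equals $I+O(\eps^{k+1})$, where $I:=\int_Q|\rho_1|^k$. Equality of the data now says that $cI$ (if $k=n$) or $cI+\|e\|^2$ (if $k=n+1$) is $O(\eps^{k+1})$. Both numbers have modulus at least $|c|I$, because $\Re c\ge0$. Hence~\eqref{EQ:Contradiction} holds again, and we reach the same contradiction. \qed

\section{Concluding remarks}
\label{SEC:Conclusion}

We derived the uniqueness theorem of~\cite{ReSoWaZh} from Green's formula by observing that the two measurements detect consecutive moments of $m-1$. For admissible costs, this also reduces the required inputs to one sequence of probability densities on a fixed ray.

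Analyticity is needed only to guarantee the finite order of vanishing in~\eqref{EQ:Order}. For real costs $F_1,F_2\in C^\infty(\bbR)$ with $F_j'(1)>0$, the same argument shows that condition (a) forces their Taylor series at $1$ to coincide.

How small $\eps$ must be to separate two costs depends on the pair, so the proof does not give uniqueness from finitely many inputs. It also relies on a spatially constant background solution. It therefore does not address the costs of the form $G(m)+f(\bx)$ that are proposed for further study in~\cite{ReSoWaZh}.

\appendix

\section{Local well-posedness}
\label{SEC:Forward}

We prove Theorem~\ref{THM:Forward} by local inversion, following the scheme of~\cite{LiZh22}. Let $X$ and $Z$ be the subspaces of $C^{2+\alpha,1+\alpha/2}(\overline Q)$ and $C^{2+\alpha}(\overline\Omega)$, respectively, on which the normal derivative vanishes. Let $X_T:=\{v\in X:v(\cdot,T)=0\}$ and $Y:=C^{\alpha,\alpha/2}(\overline Q)$. We use real-valued functions if $F$ is real on $\bbR$, and complex-valued functions otherwise, always regarding the spaces as Banach spaces over $\bbR$. The Schauder theorem for the Neumann heat equation~\cite[Chapter IV, Theorem 5.3]{LaSoUr} states that $r\mapsto(\partial_tr-\Delta r,\ r(\cdot,0))$ is an isomorphism from $X$ onto $Y\times Z$.

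For $(u,m)=(u_b+v,1+r)$, system~\eqref{EQ:MFG} becomes $\Phi(v,r)=(0,0,m_0-1)$, where
\[
\Phi(v,r):=\begin{pmatrix}
-\partial_tv-\Delta v+\frac12|\nabla v|^2-F(1+r)+F(1)\\
\partial_tr-\Delta r-\nabla\cdot((1+r)\nabla v)\\
r(\cdot,0)
\end{pmatrix}.
\]
Since $Y$ is a Banach algebra and $F$ is entire, $\Phi:X_T\times X\to Y\times Y\times Z$ is of class $C^1$. It vanishes at the origin, where its derivative is
\[
L(v,r)=\big(-\partial_tv-\Delta v-F'(1)r,\ \ \partial_tr-\Delta r-\Delta v,\ \ r(\cdot,0)\big).
\]
Without the term $F'(1)r$ this operator is an isomorphism: solve backward in time for $v$ and then forward for $r$. That term is compact, because $X$ embeds compactly in $Y$. Hence $L$ is Fredholm of index zero. If $L(v,r)=0$, then~\eqref{EQ:Green} for the pair $(v,\overline r)$ gives $F'(1)\|r\|^2+\|\nabla v\|^2=0$, so $r=0$ and then $v=0$. Thus $L$ is an isomorphism. By the inverse function theorem, $\Phi$ has a $C^1$ inverse between neighborhoods of the origins. This inverse is Lipschitz near the origin, which proves Theorem~\ref{THM:Forward}. \qed

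\end{document}
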